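# How far the empirical distribution can be improved for a sampled ergodic diffusion

Claude

*Autonomous unpublished manuscript*

A stationary scalar diffusion with unknown trend and known diffusion coefficient is observed at equally spaced times, and the value $F(x)$ of its invariant distribution function is estimated under quadratic loss. Let $\tau=\min\{F(x),1-F(x)\}$. We first prove a local minimax bound. It shows that the limit variance of the empirical distribution function, when finite, can be reduced at most by a factor depending on $\tau$ alone, and that this factor is $\{\log(1/\tau)\}^{1/3+o(1)}$ as $\tau\to0$. For every small $\tau$ we then construct a diffusion in whose shrinking neighbourhoods a locally tuned estimator gains such a factor. Hence the exponent $1/3$ is exact.

*Keywords:* diffusion process; discrete observations; hitting times; minimax bound; nonparametric estimation.

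## 1. Introduction

We study the estimation of the invariant distribution function $F(x)$ of the process
$$dX_t=S(X_t)\,dt+\sigma(X_t)\,dW_t$$
from $X_0,X_\Delta,\dots,X_{n\Delta}$, where $\Delta>0$ is fixed and $n\to\infty$. The empirical distribution function (EDF) is efficient in both limiting cases. For independent observations this goes back to Dvoretzky *et al.* (1956). For a continuous record it is the theorem of Kutoyants (1997), extended to global losses by Negri (1998) and Kutoyants and Negri (2001). Multidimensional continuous records are treated by Nickl and Ray (2020) and Giordano and Ray (2025).

The EDF is also efficient for a Markov chain whose transition law is unknown (Penev 1991; Greenwood and Wefelmeyer 1995), or known only to be reversible (Greenwood and Wefelmeyer 1999). These results do not settle our problem, because sampled diffusions form a much smaller model. The closest works on that model appear to be the following. Kessler (2000) found that the empirical second moment of a sampled Ornstein–Uhlenbeck process loses a few per cent against maximum likelihood. Kessler *et al.* (2001) gave the information bound when only a parametric marginal, and possibly reversibility, is used. Wang (2018) proved nonparametric local asymptotic normality for a reflected diffusion, leaving the mapping properties of the information operator open. We know of no earlier comparison of the EDF with the best estimator that holds for all coefficients and steps.

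We use the assumptions of Kutoyants (1997), with a stationary initial value. The functions $S$ and $\sigma>0$ are globally Lipschitz, and $\sigma$ is known. Further, $\int_0^yS/\sigma^2\to-\infty$ as $|y|\to\infty$, and $\sigma(y)^{-2}\exp(2\int_0^yS/\sigma^2)$ can be normalized to a probability density $f$. Such trends form the class $\Theta$. Put
$$U_\delta=\{H:\ \sup|H|\le\delta,\ S+H\in\Theta\},$$
and let the index $H$ refer to the trend $S+H$. The local minimax risk is
$$\mathcal R=\lim_{c\to\infty}\liminf_{n\to\infty}\ \inf_{\bar F_n}\ \sup_{H\in U_{c/\sqrt n}}n\,\mathbf E_H\{\bar F_n-F_H(x)\}^2 ,$$
where $\bar F_n$ ranges over all estimators. Kutoyants' bound for a continuous record is
$$I_*^{-1}=4\int\frac{F(v\wedge x)^2\{1-F(v\vee x)\}^2}{\sigma(v)^2f(v)}\,dv,$$
and we suppose that $I_*>0$.

Let $\hat F_n(x)=n^{-1}\sum_{i<n}\chi_{\{X_{i\Delta}<x\}}$ and $V=\lim n\operatorname{Var}\hat F_n(x)$. By reversibility the covariance function of $\chi_{\{X_t<x\}}$ is non-negative and decreasing on $\mathbb R_+$. Its integral over $\mathbb R$ is $I_*^{-1}$. Hence
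$$\tau(1-\tau)\le V\le\tau+(\Delta I_*)^{-1},\qquad \tau=\min\{F(x),1-F(x)\}.\tag{1}$$

Let $\mathcal G(\tau)$ be the supremum of $V/\mathcal R$ over all such $S,\sigma,\Delta,x$ with the given $\tau$, and put $\Lambda=3+\log(1/\tau)$. We prove that
$$\frac{\Lambda^{1/3}}{\log\Lambda}\ \lesssim\ \mathcal G(\tau)\ \lesssim\ \Lambda^{1/3}(\log\Lambda)^2,\tag{2}$$
the right inequality for all $\tau$ and the left one for all small $\tau$. Throughout, $\lesssim$ and $\asymp$ involve absolute constants only. Thus at any fixed quantile the EDF is minimax up to a constant that does not depend on the diffusion or the step. In the tails this fails, at the rate given by (2).

## 2. Lower bound

As in Kutoyants (1997), we follow Stein's method of one-dimensional subfamilies. Besides the family that is worst for a continuous record, we use one that multiplies $f$ by a constant to the left of $x$. The main task is to bound the information that the sample carries about this constant.

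**Theorem 1.** *Let $S\in\Theta$, $I_*>0$ and $\Delta>0$. Then*
$$\mathcal R\ge\frac1{\Delta I_*}\qquad\text{and}\qquad\mathcal R\gtrsim\frac{\tau}{\Lambda^{1/3}(\log\Lambda)^2}.$$
*Consequently $V\lesssim\Lambda^{1/3}(\log\Lambda)^2\,\mathcal R$.*

We need some notation. Let $\mu(dy)=f(y)\,dy$. In this section a hat denotes the Laplace transform in time, and the process is killed at rate 1 when kernels are defined. Thus $p_t(y,z)$ is $e^{-t}$ times the symmetric transition density with respect to $\mu$, and $g_y(t)$ is $e^{-t}$ times the density of the passage time from $y$ to $x$. For $1/2\le\theta\le3/2$ put
$$\Phi_\pm(\lambda)=(1+\lambda)\int_{\pm(y-x)>0}\hat g_y(\lambda)\,\mu(dy),\qquad\Phi_\theta=\Phi_++\theta\Phi_-,\qquad\Phi=\Phi_++\Phi_- .$$
Since $(1+\lambda)\int\hat p(\lambda;y,x)\mu(dy)=1$, we have $\hat p(\lambda;y,x)=\hat g_y(\lambda)/\Phi(\lambda)$. In particular $\Phi(\infty)=\infty$.

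Call $b$ a *mixture* if $b(t)=\int_{[1,\infty)}e^{-\xi t}\nu(d\xi)$ with $\nu\ge0$ and $0<\hat b(0)<\infty$. Then $\hat b$ is analytic and has no zeros off $(-\infty,-1]$. With $\Sigma=\{|\arg\lambda|\le3\pi/4\}$,
$$|\hat b(\lambda)|\asymp\hat b(|\lambda|)\ \ (\lambda\in\Sigma),\qquad \frac{\hat b(0)}{1+\lambda}\le\hat b(\lambda)\le\hat b(0)\ \ (\lambda\ge0),\qquad\int_0^\delta b\ge(1-e^{-\delta})\hat b(0).\tag{3}$$
We use three classical facts; see Itô and McKean (1965, Chapter 4) for the underlying spectral theory.

(a) Let $p^0$ be the analogue of $p$ with absorption at $x$. Then $p_t(z,z)$ and $p^0_t(z,z)$ are mixtures for $z\ne x$.

(b) If $-A$ is the generator with absorption at $x$, then $\hat g_\cdot(\lambda)=A(1+\lambda+A)^{-1}1$. Hence $\|\hat g_\cdot(\lambda)\|_{L^2(\mu)}\lesssim1$ on $\Sigma$, and
$$\Phi_\pm(\lambda)=\int_0^\infty\frac{(1+\lambda)\xi}{1+\lambda+\xi}\,\nu_\pm(d\xi),\qquad\nu_\pm\ge0 .$$
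So $\Phi$ is increasing and concave on $\mathbb R_+$. On $\Sigma$ we have $|\Phi_\theta(\lambda)|\asymp\Phi(|\lambda|)$, $|\Phi_\pm(\lambda)|\lesssim\Phi_\pm(|\lambda|)$ and $|\Phi_\pm'(\lambda)|\lesssim\Phi'(|\lambda|)$. The reciprocal of a complete Bernstein function is a Stieltjes function (Schilling *et al.* 2012, Theorem 7.3). Therefore $1/\Phi_\theta=\hat U_\theta$ for a mixture $U_\theta$.

(c) Every passage density has the form $\gamma*b$, where $b$ is a mixture and $\gamma$ is the density of an infinite sum of independent exponential variables with rates at least 1 (Yamazato 1990). Indeed, $\hat g_z(\lambda)=\hat p^0(\lambda;z,z)/\psi_\lambda(z)$, where $\psi_\lambda$ is the suitably normalized solution of the eigenvalue equation that vanishes at $x$. Hadamard's theorem factorizes $\psi_\lambda(z)$ over the Dirichlet eigenvalues between $x$ and $z$.

A density $\gamma$ of this kind is smooth and log-concave. If its standard deviation is $\eta$, then $\max\gamma\le1/\eta$ and its mode is within $2\eta$ of its mean.

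Finally define
$$K_\theta=g_y*g_z*U_\theta,\qquad D^x_t(y,z)=\chi_{\{z<x\}}K_1(t)+\partial_\theta K_\theta(t)\big|_{\theta=1}.$$
By the strong Markov property, $K_1=p-p^0$.

**Lemma 1.** *For any level $x$, with $F=F(x)$ and $\Lambda=3+\log(1/F)$,*
$$\iint\int_{1/3}^{2/3}\frac{D^x_t(y,z)^2}{p_t(y,z)}\,dt\,\mu(dy)\mu(dz)\lesssim F\Lambda^{1/3}(\log\Lambda)^2 .$$

**Proof of Theorem 1.** Let $u'\in C_c^\infty$. The trend $S+\epsilon\sigma^2u'/2$ belongs to $\Theta$ and has invariant density proportional to $e^{\epsilon u}f$. By Girsanov's theorem, the score at $\epsilon=0$ of a transition of length $t$ is
$$\ell_t(X_0,X_t)=\mathbf E(Z_t\mid X_0,X_t),\qquad Z_t=\tfrac12\int_0^t(\sigma u')(X_s)\,dW_s .$$
Put $J_t=\mathbf E\ell_t^2$. The Fisher information of the sample is $\operatorname{Var}u(X_0)+nJ_\Delta$. Both terms are continuous in $\epsilon$ by Bayes' formula, since the likelihood ratio on $[0,\Delta]$ and its reciprocal tend to 1 in every $L^k$. The van Trees inequality (Gill and Levit 1995), with a prior of width proportional to $c/\sqrt n$, now gives
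$$\mathcal R\ge\operatorname{Cov}\{u(X_0),\chi_{\{X_0<x\}}\}^2/J_\Delta .\tag{4}$$
The covariance equals $-\int u'(v)F(v\wedge x)\{1-F(v\vee x)\}dv$, and $J_\Delta\le(\Delta/4)\int\sigma^2u'^2f$. Maximizing over $u$, as in Kutoyants (1997), proves the first bound.

For the second bound, rescale time and if necessary reflect space, so that $\Delta=1$ and $F(x)=\tau$. An extra observation at time $t$ cannot decrease the information, so $J_1\le J_t+J_{1-t}$. Averaging over $t$ gives
$$J_1\le6\int_{1/3}^{2/3}J_t\,dt.\tag{5}$$

Take $u'=-\rho$, where $\rho$ is a smooth probability density with compact support. By Itô's formula applied to the resolvent, the transform of $\ell_t(y,z)p_t(y,z)$ is
$$-\int\rho(w)\,\hat p(\lambda;y,w)\,\tfrac12\sigma(w)^2f(w)\,\partial_w\hat p(\lambda;w,z)\,dw .$$
Integrate the equation for $\hat p(\lambda;\cdot,z)$ over the half-line that ends at $w$ and does not contain $z$. There is no flux at infinity, by recurrence. With $\Phi_\pm$ taken at the level $w$, this gives
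$$\tfrac12\sigma^2f\,\partial_w\hat p(\lambda;w,z)=(\Phi_--\chi_{\{z<w\}}\Phi)\,\hat p(\lambda;w,z).$$
The transform is therefore $\int\rho(w)\hat D^w\,dw$, and $\ell_tp_t=\int\rho(w)D_t^w\,dw$ almost everywhere.

Let $\rho$ concentrate at $x$. The covariance in (4) tends to $\tau(1-\tau)$. By (5), Jensen's inequality and Lemma 1, $\limsup J_1\lesssim\tau\Lambda^{1/3}(\log\Lambda)^2$. This proves the second bound, and the last assertion follows from (1). □

**Proof of Lemma 1.** *Step 1: a crude bound.* Suppose that a transform $\hat B$ is analytic on $\Sigma$ and bounded there by $\beta(|\lambda|)$, with $\beta$ non-increasing. Inversion along the boundary of $\Sigma\setminus\{|\lambda|<1/t\}$ gives
$$|B(t)|+t|B'(t)|\lesssim\beta(1/t)/t.\tag{6}$$
By (b), this applies to $t\,\partial_\theta^jU_\theta(t)$ for $j\le2$, with $\beta$ a multiple of $\Phi'/\Phi^2$. Hence, uniformly in $\theta$,
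$$|\partial^j_\theta U_\theta(t)|\lesssim U^*(t):=\frac d{dt}\frac1{\Phi(1/t)},\qquad\hat U^*(\lambda)\le\frac2{\Phi(\lambda)}\quad(\lambda\ge0).\tag{7}$$
The last inequality follows by partial integration from $\Phi(\lambda)\le(1+\lambda t)\Phi(1/t)$.

Put $\mathcal M=\sup_\theta(|\partial_\theta K_\theta|+|\partial_\theta^2K_\theta|)$. Since $K_\theta\ge0$, Taylor's formula with a step of size $|\partial_\theta K_1|/(2\mathcal M)$ gives Glaeser's inequality
$$(\partial_\theta K_1)^2\le3K_1\mathcal M.\tag{8}$$
Let $m=\Phi(0)=\int\hat g_y(0)\mu(dy)\le1$. From (7), (8) and $K_1\le p$,
$$\int_0^\infty\frac{(D^x_t)^2}{p_t}\,dt\lesssim\int_0^\infty(K_1+\mathcal M)\,dt\lesssim\frac{\hat g_y(0)\hat g_z(0)}m.\tag{9}$$
The right side has integral $m$ over all pairs $(y,z)$, and at most $2F$ over the pairs with $y\wedge z<x$. We may therefore assume that $\Lambda$ exceeds a large absolute constant and, by symmetry, that $x<z<y$. It remains to bound the integral of $\mathcal MK_1/p$.

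*Step 2: smoothing by the passage times.* Let $g_{yz}$ be the passage density from $y$ to $z$, so that $g_y=g_{yz}*g_z$. By (c), write $g_{yz}=\gamma_{yz}*b_{yz}$ and $g_z=\gamma_z*b_z$. Then
$$K_\theta=\gamma*b*U_\theta,\qquad\gamma=\gamma_{yz}*\gamma_z*\gamma_z,\qquad b=b_{yz}*b_z*b_z .$$
Let $\bar t$ and $\eta$ be the mean and standard deviation of $\gamma$, and let $a$ be the mean of $\gamma_z*\gamma_z$. Put
$$Q=\hat b/\Phi,\qquad L=\Lambda^{1/3}\log\Lambda,\qquad r=\max\{L,\min(\Lambda^2,L/a)\}.$$
The function $Q$ is decreasing, and $Q(0)$ is the right side of (9).

Let $N=\int_{w<x}g_w\,\mu(dw)$, so that $\Phi_-=(1+\lambda)\hat N$ and $\hat N(0)\le F$. For $j=1,2$,
$$\partial_\theta^jK_\theta=(1+\partial_t)(\gamma*B),\qquad B=-\partial_\theta^{j-1}(b*N*U_\theta*U_\theta).$$
By (7) and (6), respectively,
$$\int_0^t\sup_\theta|B|\lesssim\frac FmQ(1/t),\qquad|B(t)|+t|B'(t)|\lesssim\frac Fm\,\frac{Q(1/t)}t .$$
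For $t\le1$, partial integration gives
$$\partial_t(\gamma*B)(t)=\int_0^{1/r}\gamma'(t-v)B(v)\,dv+\gamma(t-1/r)B(1/r)+\int_{1/r}^1\gamma(t-v)B'(v)\,dv .$$
Thus, for every Borel set $E\subset[0,1]$,
$$\int_E\mathcal M\lesssim\frac Fm\Big(1+\frac1r\sup_{0\le v\le1/r}\int_{E-v}|\gamma'|\Big)\int_0^rQ(\lambda)\,d\lambda.\tag{10}$$

We claim that
$$\iint\int_0^rQ(\lambda)\,d\lambda\,\mu(dy)\mu(dz)\lesssim mL\log\Lambda.\tag{11}$$
For $\lambda\le L$ use $Q(\lambda)\le Q(0)$. For $L<\lambda\le r$ put $\lambda'=\lambda/L\le1/a$. Jensen's inequality gives $\hat\gamma_z(\lambda')\ge e^{-1}$, so
$$Q(\lambda)\le Q(\lambda')\le e\,\hat g_y(0)\,\hat g_z(\lambda')/\Phi(\lambda').$$
The integral of the right side over $(y,z)$ is at most $emL/\lambda$. Since $r\le\Lambda^2$, (11) follows.

If $\eta\ge1/r$, the bracket in (10) is bounded, because $\int|\gamma'|\le2/\eta$. If $\eta<1/r$, it is bounded whenever $E$ avoids the window
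$$\mathcal W=[\bar t-5/r,\ \bar t+5/r].$$
Indeed, $E-v$ then stays at distance at least $2/r$ from the mode. On each side of that gap $\gamma$ is monotone and at most $r/2$. By (11), all these cases together contribute $\lesssim FL\log\Lambda$, which is the asserted order.

*Step 3: the windows.* There remain the times $t\in\mathcal W\cap[1/3,2/3]$ for pairs with $\eta<1/r$. If such a time exists, then $1/4\le\bar t\le3/4$. Hence $a<1$ and $r=\min(\Lambda^2,L/a)$. Put
$$\kappa=\hat g_z^{\,2}/\Phi=\hat p(\cdot\,;z,z)-\hat p^0(\cdot\,;z,z),$$
so that $Q(0)=\hat g_{yz}(0)\kappa(0)$. We divide these pairs into three classes and show that each contributes $\lesssim F$.

(i) Suppose that $\eta\le\Lambda^{-2}$, and take $\lambda=\Lambda^2(-1+i)$. The inequality $\log|1+w|\le\operatorname{Re}w+|w|^2/2$ gives $\log|\hat\gamma(\lambda)|\ge\Lambda^2/4-1$. By (3),
$$\hat b(0)\lesssim\Lambda^6|\hat b(\lambda)|\lesssim\Lambda^6e^{-\Lambda^2/4}|\hat g_y(\lambda)\hat g_z(\lambda)| .$$
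By (b), the integral of $Q(0)$ over this class is
$$\lesssim\min(m,\Lambda^6e^{-\Lambda^2/4}/m)\le\Lambda^3e^{-\Lambda^2/8}\lesssim F.$$
Now apply (9).

(ii) Suppose that $\kappa(0)<F\hat p(0;z,z)$. Then $Q(0)<F\hat p(0;y,z)$, and the integral of the latter is at most $F$. Apply (9) again.

(iii) For the other pairs, $\Lambda^{-2}<\eta<1/r$, so $r=L/a<\Lambda^2$. Lemma 2 of the Appendix, applied to $\gamma_z*\gamma_z*b_z*b_z*U_1$, gives
$$p_{a+7/r}(z,z)\ge\Lambda^6\kappa(0).$$
By Chebyshev's inequality and (3), the integral of $g_{yz}$ over $[\bar t-a-2/r,\ \bar t-a+3/r]$ is $\gtrsim\hat g_{yz}(0)/r$. For $v$ in this interval and $t\in\mathcal W$ we have $0<t-v\le a+7/r$. Since $p(y,z)=g_{yz}*p(z,z)$ and $p_t(z,z)$ decreases in $t$,
$$p_t(y,z)\gtrsim\Lambda^4Q(0),\qquad t\in\mathcal W .$$
Also $K_1\le Q(0)/\eta\le\Lambda^2Q(0)$, and (10) gives $\int_0^1\mathcal M\lesssim(F/m)\Lambda^2Q(0)$. The integral of $\mathcal MK_1/p$ over the window is thus $\lesssim(F/m)Q(0)$. Integration over the pairs gives $\lesssim F$. □

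## 3. Empirical distribution function

The EDF misses the visits to $(-\infty,x)$ that fall between observations. We now construct a diffusion whose position works as a clock, so that two consecutive observations reveal the duration of such a visit.

**Theorem 2.** *There is an absolute $\tau_0>0$ with the following property. For every $\tau\le\tau_0$, every $\Delta>0$ and every constant $\sigma>0$, there exist $S\in\Theta$, a point $x$ with $F(x)=\tau$ and $I_*>0$, and a bounded function $\psi$, such that the estimator*
$$\tilde F_n=\frac1n\sum_{i=1}^n\psi(X_{(i-1)\Delta},X_{i\Delta})$$
*satisfies, for every sequence $\delta_n=o(n^{-1/4})$,*
$$\limsup_{n\to\infty}\ \sup_{H\in U_{\delta_n}}n\,\mathbf E_H\{\tilde F_n-F_H(x)\}^2\lesssim\frac{\tau\log\Lambda}{\Lambda^{1/3}}\lesssim\frac1{\Delta I_*}.$$
*In particular, $V/\mathcal R\gtrsim\Lambda^{1/3}/\log\Lambda$.*

For this diffusion the sample is therefore as good as the continuous record, up to an absolute factor, while the EDF is not.

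**Proof.** Linear changes of time and space preserve the assertion. We may thus take $\sigma^2=2$ and $x=1$, and treat $\Delta$ as a large parameter. The generator is $\mathcal Lk=(fk')'/f$, with $S=f'/f$. In this proof $f$, $\mu$ and the stationary law $\mathbf P_\mu$ are not normalized, and $M(w)=\mu(-\infty,w]$.

*Step 1: the trend.* Put
$$s=30\log\Delta,\qquad\varepsilon=\Delta^{-10},\qquad y_1=100\Delta^2,\qquad y_2=y_1+2\sqrt{y_1}.$$
On $[1,y_1]$ let $S(y)=2\sqrt y$ and $f(y)=\exp(\frac43y^{3/2})$. For $y\ge y_1$ let $S(y)=y_2-y$. Then $M\lesssim f$ on $[1,y_2]$, and $M(\infty)-M\lesssim f$ on $[y_2,\infty)$.

To the left of 1 we place a narrow well with mass $\varepsilon$ and mean exit time close to $s$. Let $\omega>0$ be small; it will be chosen after $\Delta$. Put $q_0=1-\omega^2-\omega^4$, and take a smooth $j>0$ on $(0,1]$ such that

- $j(q)=q/\omega$ for $q\le q_0$;
- $j\ge\omega/\sqrt s$ on $[q_0,1]$, with equality on $[1-\omega^2,1-\omega^4]$;
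- $j(1)=e^{4/3}/\varepsilon$ and $j'(1)=2$.

At the point $w=1-\int_q^1j^{-1}$ set $f(w)=\varepsilon j(q)$. Then $M(w)=\varepsilon q$, $S(w)=j'(q)$ and
$$\int_{q_0}^1j^{-2}\,dq=s\{1+O(\omega^2)\}.\tag{12}$$
The trend is Lipschitz and equals $1/\omega$ near $-\infty$. Hence $S\in\Theta$ and $I_*>0$.

The number $\tau=\varepsilon/M(\infty)$ does not depend on $\omega$ and is continuous in $\Delta$, with $\Lambda\asymp\Delta^3$. So every small $\tau$ occurs. By (12), $\int_{-\infty}^1M^2/f\asymp\varepsilon s$, and therefore $I_*^{-1}\gtrsim\tau s$. It suffices to find an estimator with limit risk $\lesssim\tau s/\Delta$.

*Step 2: the clock.* Start the process at $y\in[1,\Delta^2]$. To reach $y_1$ by time $\Delta$, the process $\sqrt2W$ needs an increment of at least $79\Delta^2$. This has probability at most $e^{-2\Delta^3}$.

The function $\mathsf t(y)=\int_1^yM/f$ satisfies $\mathcal L\mathsf t=1$. It is negative for $y<1$ and equals $\sqrt y+O(1)$ on $[1,y_1]$. The martingale $\mathsf t(X_t)-t$, stopped at $y_1$, has expected quadratic variation
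$$2\int_{-\infty}^{y_1}\frac{M(w)^2}{f(w)}\int_{w\vee y}^{y_1}\frac{dv}{f(v)}\,dw\lesssim\varepsilon s+\int_1^\infty w^{-3/2}dw\lesssim1 .$$
Hence, uniformly in small $\omega$, for $v>0$,
$$\mathbf P_y\Big(\sup_{t\le\Delta}\big|\sqrt{(X_t)_+}-\sqrt y-t\big|>v\Big)\lesssim v^{-2}+e^{-2\Delta^3}.\tag{13}$$
The same estimate holds for the diffusion $Y$ on $[1,\infty)$ with trend $2\sqrt y$ and reflection at 1.

*Step 3: delays are rare.* Let $B=\{(y,z):\sqrt{y_+}+\sqrt{z_+}\le\Delta-s\}$. We show that
$$\Pi:=\mathbf P_\mu\{(X_0,X_\Delta)\in B\}\lesssim\varepsilon\Delta/s.\tag{14}$$
Paths with an endpoint below 1 have measure at most $2\varepsilon$. Paths that spend more than $s/2$ below 1 have measure at most $2\varepsilon\Delta/s$. Paths that start in $[1,\Delta^2]$ and reach $y_1$ have measure $\lesssim e^{-2\Delta^3/3}$.

Deleting the time spent below 1 turns $X$ into $Y$, until $y_1$ is reached. On the remaining paths, therefore, $(Y_0,Y_t)\in B$ for some $t\in[\Delta-s/2,\Delta]$. By the strong Markov property and (13), their measure is at most twice that of the event
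$$\sqrt{Y_0}+\sqrt{Y_\Delta}\le\Delta-s/4.\tag{15}$$

On this event the joint density of $(Y_0,Y_\Delta)$ is $\sqrt{f(y)f(z)}$ times the heat kernel of $-\partial^2+y+1/(2\sqrt y)$ with the boundary condition $k'(1)=k(1)$. By the Feynman–Kac formula, this kernel is dominated by that of $-\partial^2+y$ with the Neumann condition at 1. The latter operator has eigenvalues $\xi_i>2$, with $\xi_i\asymp i^{2/3}$. Its eigenfunctions are the Airy functions $\operatorname{Ai}(y-\xi_i)$, whose $L^2$ norms are bounded below. By convexity,
$$|\operatorname{Ai}(y-\xi)|\lesssim\exp\{-\tfrac23(y-\xi)_+^{3/2}\}\le\exp(-\tfrac23y^{3/2}+\xi\sqrt y).$$
So on (15) the joint density is
$$\lesssim\sum_i\exp\{-\xi_i(\Delta-\sqrt y-\sqrt z)\}\lesssim e^{-s/2}=\Delta^{-15}.$$
The region has area at most $\Delta^4$, and (14) follows.

*Step 4: a control variate.* Let $P_t$ be the transition semigroup and let $\phi\in C_c^\infty((1,\Delta^2)^2)$. Put $\Gamma_t=(P_t\otimes P_{\Delta-t})\phi$ and
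$$G(w)=\Gamma_0(w,w)-\int_0^\Delta(\mathcal L_2+\partial_1\partial_2)\Gamma_t(w,w)\,dt,$$
where the indices refer to the two arguments. In each argument $\mathcal L$ commutes with the semigroup, and for $k=P_t\varphi$ with $\varphi\in C_c^\infty$,
$$f(w)k'(w)=\int_{-\infty}^w\mathcal Lk\,d\mu=-\int_w^\infty\mathcal Lk\,d\mu.\tag{16}$$
In particular $G$ is bounded.

Let $H\in U_\delta$ and $u=\int_1^\cdot H$, so that the invariant measure becomes $e^u\mu$. Girsanov's theorem, reversibility and the exponential tails of $\mu$ give, for fixed $\Delta$ and $\omega$,
$$\int e^{u(y)}\mathbf E_{H,y}\phi(y,X_\Delta)\,\mu(dy)=\int(1+u)\Gamma_0(w,w)\,d\mu+\int_0^\Delta\!\!\int H\,\partial_2\Gamma_t(w,w)\,d\mu\,dt+O(\delta^2).$$
The derivative of $f(w)\partial_2\Gamma_t(w,w)$ is $f(w)(\mathcal L_2+\partial_1\partial_2)\Gamma_t(w,w)$. By partial integration the right side equals $\int(1+u)G\,d\mu+O(\delta^2)$, which is $\int e^uG\,d\mu+O(\delta^2)$. Consequently
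$$\psi(y,z):=\phi(y,z)+\chi_{\{y<1\}}-G(y)\quad\text{satisfies}\quad\mathbf E_H\psi(X_0,X_\Delta)=F_H(1)+O(\delta^2).\tag{17}$$
We shall choose $\phi$ so that $G$ nearly cancels the indicator.

*Step 5: the function $G$ below 1.* Let $\Psi(t,t')=(P_t\otimes P_{t'})\phi(1,1)$ for $t,t'\ge0$, and $\Psi=0$ otherwise. Put
$$h(a)=\int\Psi(t,\Delta-a-t)\,dt.$$
For $v,w\le1$ the strong Markov property gives $\int_0^\Delta\Gamma_t(v,w)dt=\mathbf Eh(T+T')$, where $T$ and $T'$ are independent passage times from $v$ and $w$ to 1.

Differentiating $h$ replaces $\phi$ by $-\mathcal L_2\phi$, and $h$ vanishes beyond $\Delta$. After cutting $h$ off on the negative axis, we can therefore write $h(a)=\int e^{-i\vartheta a}\tilde h(\vartheta)d\vartheta$ for $a\ge0$, with $\tilde h$ rapidly decreasing uniformly in $\omega$. With $\lambda=i\vartheta$ and $k(w)=\mathbf E_we^{-\lambda T}$, this yields
$$G(w)=-\int\{\lambda k(w)^2+k'(w)^2\}\,\tilde h(\vartheta)\,d\vartheta,\qquad w<1 .$$

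Regard $k$ as a function of $q$, and let $\bar k(q)=q^{-1}\int_0^qk$. Then $|k|\le1$, $k(1)=1$ and
$$k'(w)=\lambda q\bar k/j,\qquad dk/dq=\lambda q\bar k/j^2 .$$
In the next estimates $\Delta$ is fixed and $\omega\to0$. For $q\le q_0$ we have $|k(q)-k(q_0)|\le|\lambda|\omega^2\log(1/q)$. Hence $\bar k=k(q_0)+O\{(1+|\lambda|)\omega^2\}$ on $[q_0,1]$. Integrating $dk/dq$ over that interval and using (12), we get
$$k(q_0)=(1+s\lambda)^{-1}+O\{(1+|\lambda|)\omega^2\}.$$
Moreover, $(q/j)^2=\omega^2$ below $q_0$, and $(q/j)^2\le s/\omega^2$ on the remaining interval, whose length is at most $2\omega^2$. Therefore, in $L^2(dq)$,
$$\lambda k^2+k'^2=\frac{\lambda+\lambda^2(q/j)^2}{(1+s\lambda)^2}+O\{(1+|\lambda|)^3\omega\}.$$

Now $(1+s\lambda)^{-2}$ is the transform of $s^{-2}ae^{-a/s}$. Partial integration gives, again in $L^2(dq)$,
$$G=A_1-s^{-1}(q/j)^2A_2+O(\omega),\tag{18}$$
where
$$A_1=\int_0^\infty\frac{h(sa)}s(a-1)e^{-a}da,\qquad A_2=\frac{h(0)}s+\int_0^\infty\frac{h(sa)}s(a-2)e^{-a}da .$$

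Fix $\alpha\in C_c^\infty(1/3,2/3)$ with integral 1. Fix also $\beta_1,\beta_2\in C_c^\infty(1,2)$ such that the matrix with entries $\int\beta_i(a)(a-l)e^{-a}da$, $i,l=1,2$, is the identity. For $y,z>0$ put
$$\phi_i(y,z)=\frac s\Delta\,\alpha\Big(\frac{\sqrt y}\Delta\Big)\,\beta_i\Big(\frac{\Delta-\sqrt y-\sqrt z}s\Big),$$
and extend by zero. By (13), the corresponding functions $h_i(sa)/s$ converge boundedly to $\beta_i(a)$ as $\Delta\to\infty$, for each $a\ge0$ and uniformly in small $\omega$. For large $\Delta$, some linear combination $\phi$ of $\phi_1$ and $\phi_2$ with bounded coefficients thus has exactly $A_1=1$ and $A_2=0$.

Take this $\phi$. By (18), $\int_{-\infty}^1(1-G)^2d\mu\le\varepsilon/\Delta$ once $\omega$ is small enough. Direct differentiation in the variables $\sqrt y,\sqrt z$ gives
$$|\phi|\lesssim(s/\Delta)\chi_B,\qquad|\mathcal L_1^i\mathcal L_2^l\phi|\lesssim\chi_B\quad(i,l\le2).\tag{19}$$

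*Step 6: the function $G$ above 1.* Let $\Gamma_t^B=(P_t\otimes P_{\Delta-t})\chi_B$. By stochastic monotonicity it decreases in both arguments. By reversibility $\int\Gamma_t^B(w,w)d\mu=\Pi$. Hence
$$\Gamma_t^B(w,w)\le\Pi/M(w),\qquad\iint_{(-\infty,w]^2}\Gamma_t^B\,d\mu\,d\mu\le2\Pi M(w).$$
By (19), $\Gamma_0(w,w)$ and $\mathcal L_2\Gamma_t(w,w)$ are $\lesssim\Pi/M(w)$ in absolute value.

For the mixed derivative, apply (16) in both arguments. Its first form gives $|\partial_1\partial_2\Gamma_t(w,w)|\lesssim\Pi M/f^2\lesssim\Pi/f$ on $[1,y_2]$. Its second form gives the bound $\lesssim\Gamma_t^B(w,w)$ beyond $y_2$. Thus, by (14),
$$|G(w)|\lesssim\Delta\Pi/M(w)\lesssim\Delta^2\varepsilon/M(w),\qquad w\ge1 .$$

On $[1,1+\sqrt\varepsilon]$ we need a better bound. There $\Gamma_0(w,w)=0$ and the mixed derivative is $O(\Pi)$. By (16) and (19), $\mathcal L_2\Gamma_t(w,w)$ has a bounded derivative in $w$. Comparing with its value at the right endpoint, where $M\asymp\sqrt\varepsilon$, we find $|G|\lesssim\Delta^2\sqrt\varepsilon$ on this interval. Together the two bounds give
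$$\int_1^\infty G^2d\mu\lesssim\Delta^4\varepsilon^{3/2}=\varepsilon/\Delta .$$

*Step 7: the risk.* By (14) and (19), $\mathbf E_\mu\phi^2\lesssim\varepsilon s/\Delta$. After normalization, Steps 5 and 6 therefore give $\mathbf E\psi^2\lesssim\tau s/\Delta$. Since $\psi$ is bounded, the same holds under all $H\in U_\delta$ for small $\delta$.

By Hardy's inequality (Muckenhoupt 1972), the inverse spectral gap is at most
$$4\max\Big\{\sup_{w<y_2}M(w)\int_w^{y_2}\frac1f,\ \ \sup_{w>y_2}\{M(\infty)-M(w)\}\int_{y_2}^w\frac1f\Big\}.$$
This is $\lesssim s$ by (12) and the form of $f$ above 1. The bound persists on $U_\delta$ for small $\delta$, because outside a compact set $S$ points inwards and is bounded away from zero.

The correlation at lag $i\ge1$ between the summands of $\tilde F_n$ is hence at most $e^{-c(i-1)\Delta/s}$, with an absolute $c>0$. So $n\operatorname{Var}_H\tilde F_n\lesssim\tau s/\Delta$. By (17), the squared bias is $O(\delta_n^4)=o(1/n)$. Finally, $s/\Delta\asymp\Lambda^{-1/3}\log\Lambda$, and $V\ge\tau/2$ by (1). □

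## 4. Concluding remarks

Theorem 1 remains true for the fixed neighbourhoods $U_\delta$ of Kutoyants (1997), and also when $\sigma$ is unknown, since both changes enlarge the model. Theorem 2 is local: $\psi$ depends on the centre $S$, and the neighbourhoods shrink. It shows that the lower bound cannot be raised in its exponent, but it does not supply one estimator adapted to all trends.

The two sides of (2) differ by the factor $(\log\Lambda)^3$, and the correct power of $\log\Lambda$ remains to be found. We have not evaluated the constants. In particular, Theorem 1 shows that $\mathcal G(1/2)$, the largest possible gain at the median, is finite, and it would be of interest to know its value.

## Appendix

Here we prove the lemma used in class (iii) of Section 2. It says that a very sharply timed round trip from $z$ to $x$ is hidden among paths that never reach $x$. This is the source of the exponent $1/3$. The argument is in the spirit of the classical minimum modulus theorems for entire functions.

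**Lemma 2.** *Let $L=\Lambda^{1/3}\log\Lambda$, $0<a\le1$ and $r=L/a\le\Lambda^2$. Suppose that*
$$K=p-p^0=\gamma*b_1*b_2*b_3,$$
*where $p,p^0,b_1,b_2,b_3$ are mixtures and $\gamma$ is as in (c), with mean $a$ and standard deviation at most $1/r$. Suppose also that $\hat p(0)\le e^{\Lambda-3}\hat K(0)$. If $\Lambda$ exceeds an absolute constant, then*
$$p(a+7/r)\ge\Lambda^6\hat K(0).$$

**Proof.** Put $s=a+7/r$ and suppose that $p(s)<\Lambda^6\hat K(0)$. For $\operatorname{Re}\zeta\ge0$ let $\lambda=(1+\zeta)^2$ and
$$h(\zeta)=\log\left|\frac{\hat K(\lambda)}{(1+\zeta)\hat K(0)}\right| .$$
The factorization of $K$ shows that $\hat K$ has no zeros off the negative axis, so $h$ is harmonic.

For $\xi\ge0$ we have $\lambda+\xi=(1+\zeta+i\sqrt\xi)(1+\zeta-i\sqrt\xi)$. Hence $|\lambda+\xi|\ge|1+\zeta|\ge1$ and $\xi/|\lambda+\xi|\le2|1+\zeta|$. The representations of $p$ and $p^0$ now give $|\hat K(\lambda)|\le4|1+\zeta|\hat p(0)$, so $h\le\Lambda$ everywhere.

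Next, split the Laplace integral at $s$ and continue its tail by the same representations. For $\zeta=iv$ we have $\operatorname{Re}\lambda\ge-v^2$, and therefore
$$|\hat K(\lambda)|\le e^{sv^2}\{\hat K(0)+2p(s)\}.$$
With $A=(\Lambda/s)^{1/2}$ and $h_0=\log(1+2\Lambda^6)$, it follows that $h(iv)\le h_0+s\min(v^2,A^2)$.

Let $h^*$ be the Poisson integral of $s\min(v^2,A^2)$. By the Phragmén–Lindelöf principle, $w=h_0+h^*-h$ is a non-negative harmonic function in the right half-plane. Its Herglotz representation shows that $w(\zeta)/\zeta$ is non-increasing for real $\zeta>0$.

For real $\zeta\in[\sqrt r,2\sqrt r]$ we have $\lambda\le9r$, so $\log\hat\gamma(\lambda)=-a\lambda+O(1)$. By (3) the three mixtures contribute $O(\log\Lambda)$ to $h$. Hence $h(\zeta)=-s\zeta^2-2a\zeta+O(\log\Lambda)$, and evaluating $h^*$ gives
$$\frac{w(\zeta)}\zeta=\frac{2s}\pi\Big(A+\int_A^\infty\frac{\zeta^2+A^2}{\zeta^2+v^2}\,dv\Big)+2a+O\Big(\frac{\log\Lambda}{\sqrt r}\Big).$$
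Since $sr=L+7$, we have $2\sqrt r\le A$ for large $\Lambda$. The derivative of the first term with respect to $\zeta^2$ is then
$$\frac{2s}\pi\int_A^\infty\frac{v^2-A^2}{(\zeta^2+v^2)^2}\,dv\gtrsim\frac sA .$$
Compare $\zeta=\sqrt r$ with $\zeta=2\sqrt r$. The monotonicity of $w(\zeta)/\zeta$ forces $sr/A\lesssim r^{-1/2}\log\Lambda$, that is,
$$(sr)^{3/2}\lesssim\Lambda^{1/2}\log\Lambda .$$
But $(sr)^{3/2}\ge L^{3/2}=\Lambda^{1/2}(\log\Lambda)^{3/2}$, which is a contradiction for large $\Lambda$. □
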